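# On Triple-Logarithmic Query Time of Learned Indexing without a Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for learned indexes assume that the keys have a well-behaved density or an easily evaluated c.d.f. Data that is clustered at every scale, such as data following the 80–20 law, has neither. We determine the optimal query time on the standard model of such data, the multiplicative cascade. With linear space, a learned index answers every query in $O(\log\log\log n)$ expected time. This is exponentially faster than van Emde Boas search, the best previous bound we know of for these inputs. We prove a matching lower bound for all data structures in the cell-probe model. When queries follow the data distribution, the optimal expected number of probes is $\log\log\log n-\log\log\log\log n$, up to an additive constant. We also determine how both measures of query time fall as space grows, and show that they obey different trade-offs.

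## 1 Introduction

A learned index finds the rank of a query in a sorted array with the help of a model fitted to the keys. Zeighami and Shahabi (2023) proved that such indexes have sub-logarithmic expected query time on $n$ independent samples. They assume that the density is at most some $\rho$, or that the c.d.f. can be evaluated in constant time and space. Croquevielle et al. (2024) obtained constant time and linear space for square-integrable densities.

One dataset in the experiments of Zeighami and Shahabi fits their theory only for a large $\rho$. It consists of map locations ordered along a Hilbert curve. That curve preserves volume, so it does not by itself change the maximum of a density. A large $\rho$ therefore points to clustering of the locations, and spatial data is often clustered over many scales (Belussi and Faloutsos, 1995). For such data, the apparent value of $\rho$ keeps growing with the resolution.

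The usual model of this behaviour is the *80–20 law* (Faloutsos et al., 1996; Wang et al., 2002). One half of the domain, chosen at random, receives 80% of the mass, and the rule is repeated inside both halves. The limit has no density, and its c.d.f. depends on a separate random bit for every dyadic interval. What is the best query time when the keys come from such a distribution?

We answer this for the 80–20 law and for all bounded symmetric cascades.

1. With linear space, every query can be answered in $O(\log\log\log n)$ expected time. With space $n^{1+\epsilon}$, the time is $O(\log\log\frac1\epsilon)$.
2. A query drawn from the data distribution takes $\log\log\log n-\log\log\log\log n+O(1)$ expected probes with linear space. With space $n2^{(\log n)^\epsilon}$, it takes $\log\frac1\epsilon+O(1)$.
3. No data structure does better. Throughout the range of space bounds, the first trade-off is optimal up to a constant factor and the second up to an additive constant.

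The index learns how long a prefix of the query must be to isolate a few keys. It then performs an interpolation search over the $O(\log n)$ prefix lengths, which accounts for the third logarithm.

## 2 Preliminaries and Related Work

### 2.1 Problem Definition

**Setup.** Logarithms are binary and $L=\log n$. Fix a power of two $m\ge2$ and a number $0<\beta\le1/m$. Put
$$\alpha=\log\frac1{1-\beta^2},\qquad B=2\log\frac1\beta .$$
Keys and queries are strings of $\ell$ digits in base $m$, read as fractions in $[0,1)$. Here $\ell=\Theta(L)$ and $\ell\ge4L/\alpha$. Their prefixes are the *nodes* of an $m$-ary tree. We write $|v|$ for the depth of $v$ and $q_t$ for the prefix of $q$ of length $\min(t,\ell)$.

Each internal node $v$ has a *split* $W_v$, which is a probability vector on its children with all entries at least $\beta$. The splits define a distribution $\chi$ by $\chi(vi)=\chi(v)W_v(i)$. Let $h(v)=-\log\chi(v)$. Along each edge, $h$ grows by an amount in $[\alpha,B]$.

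- $\chi$ is an *$H$-cascade* if the splits are independent and each has expected entropy $H$. Splits may be deterministic, so every fixed distribution obeying the 80–20 rule qualifies, however its heavier halves are chosen.
- $\chi$ is a *symmetric cascade* if the splits are independent copies of an exchangeable random vector $W$ that is not almost surely uniform.

Symmetric cascades are $H$-cascades with $H<\log m$. The random 80–20 law is one. So is a symmetric cascade on the cells of a quadtree, listed in Hilbert order.

**Rank problem.** The sorted array $A$ holds $n$ independent samples from $\chi$. Given $q$, an index must return the number of keys that are at most $q$. It may be randomized, but must be correct on every array.

**Cost.** Words have $\Theta(L)$ bits, enough for a node and a few pointers. The index occupies at most $S$ words, where $c_0n\le S\le n^{6/5}$ for a large constant $c_0$. Space enters our bounds through
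$$a=\log(SL/n),\qquad \log L\le a\le L/4 .$$
Let $T(q)$ be the number of words of the index and the array that are read on query $q$. We study
$$T_{\max}=\mathbb E_\chi\max_q\mathbb E[T(q)\mid\chi],\qquad T_{\rm avg}=\mathbb E[T(X)],$$
where $X$ is a fresh sample from $\chi$. For fixed $\chi$, these correspond to the measures of Zeighami and Shahabi (2023) and Croquevielle et al. (2024), respectively.

Our algorithms run on a word RAM with $O(1)$ operations per probe. They are given $m,\beta,H$ and learn everything else from $A$. Our lower bounds allow unlimited computation. Throughout, $n$ is large, and constants $C,c$ may depend on the model but not on $n$ or $S$.

### 2.2 Related Work

**Learned indexes.** Learned indexes were introduced by Kraska et al. (2018). The constant-time indexes cited above cut the domain into equal pieces. On a symmetric cascade with $O(n)$ pieces, the piece containing a typical query holds $n^{1-H/\log m+o(1)}$ keys, so binary search within it takes $\Theta(\log n)$ time. Croquevielle et al. (2026) prove lower bounds for piecewise models followed by specified local searches. Our lower bounds place no restriction on the design.

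**Non-learned methods.** Interpolation search takes $\Theta(\log\log n)$ probes on uniform keys (Yao and Yao, 1976). For unknown smooth distributions, linear space gives $O(\log\log n)$ time (Mehlhorn and Tsakalidis, 1993). Belazzougui et al. (2011) reach $O(\log\log\log n)$ on smooth distributions, using space $n^{1+1/\log\log n}$. The closest input model to ours is the biased Bernoulli source, on which level-compressed tries have depth $\Theta(\log\log n)$ (Devroye and Szpankowski, 2005).

For arbitrary keys of our length, the optimal time is $\Theta(\log(L/a))$, attained by van Emde Boas search (Pătraşcu and Thorup, 2006, 2007). We know of no better previous upper bound for cascades, and of no previous lower bound for them.

**Techniques.** Hashing prefixes and searching over their lengths is due to Willard (1983). Waldvogel et al. (1997) let each stored prefix guide the next length tried, and Srinivasan and Varghese (1999) expand prefixes to save lookups. Our search for an average query transfers the recursive distribution search of Zeighami and Shahabi from array positions to prefix lengths.

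The lower bound follows Pătraşcu and Thorup in publishing cells and then splitting the problem into subproblems. It also uses the exponential-race sampling of Li and El Gamal (2018), and the size-biased path of Kahane and Peyrière (1976). The new ingredients are a padding rule paid for by large deviations (Lemma 4.2), and a bound on what the address of a probe can reveal (Lemma 4.6).

## 3 Asymptotic Behaviour of Learned Indexing on Cascades

### 3.1 Triple-Logarithmic Time for Every Query

**Theorem 3.1.** *For every $H$-cascade there is a learned index of $S$ words with*
$$\mathbb E\big[\max_qT(q)\big]=O\big(\log\log(L/a)\big).$$
*In particular, linear space gives $T_{\max}=O(\log\log\log n)$.*

Along a typical path, the logarithm of the number of keys falls by about $H$ per level. One count therefore predicts the depth at which few keys remain. On an atypical path the prediction is poor. Such paths carry exponentially little mass, so the index can afford exponentially more space for each of them.

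### 3.2 Fewer Probes for an Average Query

**Theorem 3.2.** *The same index also achieves*
$$T_{\rm avg}\le\log\frac{\log L}{\log a}+O(1).$$

A prediction made $r$ levels ahead typically errs by about $\sqrt r$ levels. Each probe thus takes a square root of the remaining distance, until that distance is about $a$.

### 3.3 Optimality among All Data Structures

**Theorem 3.3.** *For every symmetric cascade, every index of $S$ words satisfies*
$$T_{\rm avg}\ge\log\frac{\log L}{\log a}-O(1)\qquad\text{and}\qquad T_{\max}=\Omega\big(\log\log(L/a)\big).$$
*This holds even if $\chi$ is known exactly when the index is built.*

If the c.d.f. could be evaluated for free at query time, bucketing its values would give constant expected time. The theorem therefore measures the cost of consulting a stored model.

The table shows the optimal bounds for fixed $0<\epsilon\le1/5$ and $n\to\infty$.

| Space | Arbitrary keys (known) | Symmetric cascade, $T_{\max}$ | Symmetric cascade, $T_{\rm avg}$ |
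|---|---|---|---|
| $\Theta(n)$ | $\Theta(\log\log n)$ | $\Theta(\log\log\log n)$ | $\log\log\log n-\log\log\log\log n\pm O(1)$ |
| $n2^{(\log n)^\epsilon}$ | $\Theta(\log\log n)$ | $\Theta(\log\log\log n)$ | $\log\frac1\epsilon\pm O(1)$ |
| $n^{1+\epsilon}$ | $\Theta(\log\frac1\epsilon)$ | $\Theta(\log\log\frac1\epsilon)$ | $\Theta(1)$ |

## 4 Proofs

The first two theorems are proved with one structure, the *Recursive Scale Search (RSS) Index*. Lemmas stated without proof in this section are proved in Appendix A.

### 4.1 Proof of Theorem 3.1: RSS Index

#### 4.1.1 Approximating the Exit Depth

Let $k(v)$ be the number of keys below $v$. Call $v$ *heavy* if $k(v)\ge L^8$ and *light* otherwise. An *exit* is a light node with a heavy parent. The *scale* of a heavy node is
$$r(v)=1+\lfloor\log(k(v)/L^8)\rfloor\in[1,L].$$
It estimates $y(v)=\log(n/L^8)-h(v)$. Call $A$ *regular* if every path through a heavy node $v$ meets an exit at most $4r(v)/\alpha$ levels below $v$.

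**Lemma 4.1.** *There is an event $\mathcal E$ of probability at least $1-1/n$ on which $A$ is regular, every light node has $y(v)\le1$, and every heavy node has $r(v)-2\le y(v)\le r(v)+1$.*

For $X\sim\chi$, reveal the digits of $X$ and the splits along its path one level at a time. The splits are independent and have expected entropy $H$. Hence
$$h(X_t)-Ht\quad(0\le t\le\ell)\quad\text{is a martingale with increments bounded by }B. \tag{1}$$

Let $\gamma=1/(8B^2\ln m)$. For an exit $e$, define
$$s(e)=\left\lceil\gamma\max\left\{a,\ \max_v\frac{\big(r(v)-H(|e|-|v|)\big)^2}{|e|-|v|}\right\}\right\rceil, \tag{2}$$
where $v$ ranges over the proper ancestors of $e$. The *pad* of $e$ consists of $e$ and its descendants at most $s(e)$ levels below it. An exit whose depth is badly predicted thus receives a deep pad.

**Lemma 4.2.** *With probability $1-O(L^{-3})$, the event $\mathcal E$ holds and the heavy nodes and pads together contain at most $S/L^2$ nodes.*

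#### 4.1.2 Index Construction and Querying

**Construction.** If $A$ is not regular, or there are more than $S/L^2$ heavy and pad nodes, we set a flag and use binary search. By Lemma 4.2, this adds $o(1)$ to the expected time.

Otherwise, each exit gets a *bucket*. It stores the number of keys to the left of the exit, and a fusion tree on the distinct keys below it, with their ranks. A fusion tree on fewer than $L^8$ keys has linear size and constant query time (Fredman and Willard, 1993).

A dictionary maps each heavy node to its scale and each pad node to its bucket. It has linear size and constant worst-case lookup time (Fredman et al., 1984). The total space is $O(n)+o(S)$, which is at most $S$.

**Querying.** It suffices to find a prefix of $q$ that lies in a pad. Let $K_0$ be a large constant.

> **Algorithm 1: search for any query**
> 1. Set $v\leftarrow$ root and $K\leftarrow L/(\gamma a)$.
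> 2. While $K>K_0$:
>    - Look up $q_{|v|+j}$, where $j=\lfloor(1-K^{-1/3})\,r(v)/H\rfloor$.
>    - If it is heavy, set $v\leftarrow q_{|v|+j}$.
>    - Set $K\leftarrow K^{3/4}$.
> 3. Let $\sigma=\max(1,\lfloor r(v)/K_0\rfloor)$. Look up $q_{|v|+\sigma},q_{|v|+2\sigma},\dots$ until a pad node is found, and answer from its bucket.

The jumps $j$ are tabulated in $O(L^2)$ words.

#### 4.1.3 Complexity Analysis

Let $e$ be the exit of $q$ and let $s=s(e)$. Consider a heavy ancestor of $e$ with scale $r$, at distance $d$ from $e$. By (2) and regularity,
$$|r-Hd|\le\sqrt{sd/\gamma}\le C\sqrt{sr}. \tag{3}$$

We claim that the loop maintains $r(v)\le Ks$. This is true initially because $s\ge\gamma a$. Suppose it holds at the start of an iteration.

*If the node looked up is light*, then $d\le j$. Thus
$$K^{-1/3}r\le r-Hd\le C\sqrt{sr},$$
which gives $r=O(K^{2/3}s)$.

*If it is heavy*, its distance $d'=d-j$ from $e$ satisfies
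$$Hd'\le(Hd-r)+K^{-1/3}r+H=O(K^{2/3}s).$$
By the first inequality of (3), its scale is at most $Hd'+\sqrt{sd'/\gamma}=O(K^{2/3}s)$.

In both cases the new scale is at most $K^{3/4}s$, provided $K_0$ is large enough. This proves the claim.

The loop runs $O(\log\log(L/a))$ times. Afterwards $r(v)\le K_0s$, so $\sigma\le s$ and step 3 cannot jump over the pad. Since $\sigma\ge r(v)/(2K_0)$, regularity shows that step 3 makes $O(1)$ lookups. These bounds hold for all queries simultaneously. ∎

### 4.2 Proof of Theorem 3.2: Searching with Narrow Margins

#### 4.2.1 Querying

> **Algorithm 2: search for a typical query**
> 1. Set $v\leftarrow$ root.
> 2. While $r=r(v)>a$:
>    - Look up $v'=q_{|v|+j}$, where $j=\lfloor(r-\sqrt r\log r)/H\rfloor$.
>    - If $v'$ is light or $r(v')>2\sqrt r\log r$, switch to Algorithm 1.
>    - Otherwise set $v\leftarrow v'$.
> 3. Finish as in step 3 of Algorithm 1, with $\sigma=\lceil\gamma a\rceil$.

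The jump $j$ is stored in the entry of $v$. To make a lookup cost one probe, we place a table of $\lceil S/L\rceil$ words in front of the dictionary, addressed by a universal hash function. A cell holds the entry hashed to it, or a mark for "empty" or "collision". The dictionary is consulted only on a collision. The sequence of lookups does not depend on the hash function, so each lookup costs $1+O(1/L)$ expected probes.

#### 4.2.2 Complexity Analysis

Step 3 takes $O(1)$ probes, because $\sigma\le s(e)$ and the exit is at most $4a/\alpha$ levels away.

In a completed iteration, $x=\log r$ is replaced by some $x'\le x/2+\log x+1$. Let $\psi(x)=x-4\log x$. If $x$ and $x'$ both exceed $\log a$, and so are large, then
$$x'/2\le\psi(x')\le x/2-3\log x+5\le\psi(x)/2 .$$
If the scale still exceeds $a$ after $i$ iterations, it follows that $\frac12\log a\le2^{-i}\log L$. Hence there are at most $\log(\log L/\log a)+2$ iterations. This is also $O(\log\log(L/a))$, since $\log L/\log a\le1+\log(L/a)$. So Algorithm 2 retains the guarantee of Theorem 3.1.

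It remains to bound the probability of switching. Write $y_t=y(X_t)$. Call $t$ *bad* if $y_t\ge a/2$ and some $t'$ with $t\le t'\le\min(\ell,t+y_t/H)$ satisfies
$$|y_t-y_{t'}-H(t'-t)|>\tfrac14\sqrt{y_t}\log y_t .$$
Given the past, with $y_t\ge a/2$, the maximal Azuma inequality and (1) bound the probability of this by $2\exp(-c\log^2y_t)\le y_t^{-3}$. Since $y_t$ falls by at least $\alpha$ per level, some $t$ is bad with probability $O(a^{-2})$.

Suppose $\mathcal E$ holds and no $t$ is bad. Every jump in step 2 has $j\le y(v)/H$ and $|v|+j\le\ell$, so
$$\tfrac12\sqrt r\log r\le y(v')\le\tfrac32\sqrt r\log r .$$
By Lemma 4.1, $v'$ is heavy and $r(v')\le2\sqrt r\log r$. Thus no switch occurs. Switching therefore adds $O(a^{-2}\log\log L)=o(1)$ to the expected time. ∎

### 4.3 Proof of Theorem 3.3: Probe Elimination

The rank of a query reveals, with two more probes, roughly where the mass along its path falls to $1/n$. We show that this depth is hard to find.

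#### 4.3.1 The Query Distribution

We prove both bounds together. Set $b=0$ for $T_{\rm avg}$ and $b=a$ for $T_{\max}$. Fix an integer $Q\ge2$ and numbers $L=r_0>r_1>\dots>r_{Q+1}$ with
$$r_{j+1}\le r_j/8,\qquad r_{Q+1}=\begin{cases}C_0a&\text{if }b=0,\\ C_0(Q+1)a&\text{if }b=a,\end{cases}$$
where $C_0$ is a large constant. For $0\le j\le Q$, put
$$N_j=\lfloor r_j/(4B)\rfloor,\qquad D_j=\lceil2r_j/\alpha\rceil,\qquad\theta_j=\sqrt{b/N_j}\le1 .$$

For $\theta\in[0,1]$, let $W^\theta$ be the probability vector proportional to $W(i)^{1+\theta}$. Its entries lie in $[\beta^2,1-\beta^2]$. Give each internal node an independent uniform $U_v\in[0,1]$, and call $(W_v,U_v)$ its *label*.

We define the query distribution $\nu$, and $g(v)=-\log\nu(v)$, from the root downwards.

- A *$j$-root* is the first node on a path with $g\ge L-r_j$.
- A node $v$ that is $0,\dots,N_j-1$ levels below a $j$-root $u$ is *tilted*. It divides its $\nu$-mass according to $W_v^\theta$, with $\theta=U_u\theta_j$.
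- Every other node divides its $\nu$-mass according to $W_v$.

The increments of $g$ lie in $[\alpha,B]$. If $b=0$, then $\nu=\chi$.

A node $N_j$ levels below a $j$-root has $g\le L-r_j/2$. So the tilted stretches on a path are disjoint and occur in order.

The *$j$-block* of a $j$-root consists of the nodes $0,\dots,D_j-1$ levels below it. A node exactly $D_j$ levels below it is a *$j$-bottom*. A $j$-bottom $v$ has depth at most $\ell$ and satisfies
$$L+r_j\le g(v)\le L+Cr_j. \tag{4}$$
No node at or below a $j$-bottom is tilted. Each $(j+1)$-block lies inside a $j$-block, because $r_j/\alpha+1+D_{j+1}\le D_j$.

Let $\mathcal F_j$ consist of the set of $j$-roots and all labels outside the $j$-blocks. The $j$-roots are determined by the labels of their proper ancestors, which lie outside the blocks. This has three consequences.

- Given $\mathcal F_j$, the labels in the $j$-blocks are independent and have their original law.
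- $\mathcal F_j$ determines $\nu(u)$ for every $j$-root $u$, and $\nu(\cdot\mid v)$ for every $j$-bottom $v$.
- $\mathcal F_{j+1}$ determines $\mathcal F_j$.

#### 4.3.2 Schemes

A *$j$-scheme* has three random components:

- public randomness $R$, independent of the labels;
- a memory $M$ of at most $2^{L+a}$ words;
- a *note* $P$ of $\lfloor2^{L-2r_j}\rfloor$ bits.

Both $M$ and $P$ may depend arbitrarily on the labels, on $R$, and on further randomness. Given all of these, the query $X$ has law $\nu$.

A deterministic algorithm receives $(X,R,\mathcal F_j,P)$ for free. It makes $Q-j$ probes to $M$ and outputs a depth $t\le\ell$. It *succeeds* if $|g(X_t)-L|\le r_{Q+1}$.

Let $J$ be the $j$-root above $X$, and let $Y$ be the ancestor of $X$ that is $N_j$ levels below $J$. What the algorithm lacks is the value of
$$G=g(Y)-g(J).$$

To describe its law, draw $\theta$ uniformly from $[0,\theta_j]$. Then draw $N_j$ independent pairs $(W,I)$ with $\mathbb P(I=i\mid W)=W^\theta(i)$. Let $G_j$ be the sum of the values $-\log W^\theta(I)$. Put
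$$\varepsilon_j=\begin{cases}r_{j+1}/\sqrt{r_j}&\text{if }b=0,\\ r_{j+1}/\sqrt{ar_j}+1/\sqrt a&\text{if }b=a.\end{cases}$$

**Lemma 4.3.** *For every constant $C$, we have $\sup_z\mathbb P(|G_j-z|\le Cr_{j+1})=O(\varepsilon_j)$.*

Write $Z=(R,\mathcal F_j,P,J)$, and let $\Lambda$ be the labels of the block of $J$. In the *ideal law* of $(Z,\Lambda,X)$, the variable $Z$ keeps its distribution, $\Lambda$ is drawn afresh, and $X$ is drawn from the resulting $\nu(\cdot\mid J)$.

**Lemma 4.4.** *In any $j$-scheme, the law of $(Z,\Lambda,X)$ is within total variation distance $2^{-r_j/2}$ of the ideal law. Under the ideal law, one can define splits $\widetilde W$ on the subtree of $Y$ such that:*

1. *$\widetilde W_v=W_v$ at every untilted node;*
2. *given $Z$, the variable $G$ has the law of $G_j$ and is independent of $(X,\widetilde W)$.*

**Lemma 4.5.** *A $Q$-scheme succeeds with probability at most $O(\varepsilon_Q)+2^{-r_Q/2}$.*

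*Proof.* Pass to the ideal law and condition on $Z$. No probes are made, so the output $t$ is a function of $X$. Since $g(Y)\le L-r_Q/2$, success requires $X_t$ to lie below $Y$. No node at or below $Y$ is tilted, so $g(X_t)-g(Y)$ is then a function of $(X,\widetilde W)$. Success thus requires $G$ to lie within $r_{Q+1}$ of a value independent of $G$. Lemma 4.3 finishes the proof. ∎

#### 4.3.3 Eliminating a Probe

Fix a $j$-scheme with $j<Q$, and write $r=r_{j+1}$. Given $(R,\mathcal F_j,P)$, let $\varphi(q)$ be the first address probed on query $q$. For an address $c$ and a node $v$, put
$$p(c)=\nu(\varphi^{-1}(c)),\qquad p_v(c)=\nu(\varphi^{-1}(c)\mid v).$$
An address can carry $L+a$ bits. The next lemma shows that it rarely carries even $L-5r$ bits about the part of the query that matters.

**Lemma 4.6.** *Let $V$ be the $(j+1)$-bottom above $X$, and let $c=\varphi(X)$. Then*
$$\mathbb P\big(p_V(c)>2^{L-5r}p(c)\big)=O(\varepsilon_j+2^{-r}).$$

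*Proof.* There are at most $2^{L+r}$ addresses. So $p(c)\ge2^{-L-2r}$ except with probability $2^{-r}$. Suppose this holds and $p_V(c)>2^{L-5r}p(c)$. Since $V$ lies below $Y$,
$$\nu(V)p_V(c)\le\nu(Y)p_Y(c)\le p(c).$$
The right side is less than $2^{-L+5r}$, because $p_V(c)\le1$. The left side is at least $2^{-L-O(r)}$, by (4). Taking logarithms,
$$|g(J)+G-\log p_Y(c)-L|\le Cr. \tag{5}$$

Event (5) is determined by $(Z,\Lambda,X)$. We may therefore bound its probability under the ideal law, at a cost of $2^{-r_j/2}\le2^{-r}$.

Condition on $Z$, which fixes $\varphi$ and $g(J)$. Let $\tilde p$ be the probability of $\varphi^{-1}(c)$ under the untilted cascade that starts at $Y$ and uses the splits $\widetilde W$.

For any $q$ below $Y$, its probability under this cascade and its probability under $\nu(\cdot\mid Y)$ are products of factors in $[\beta^2,1]$. The factors differ only at tilted nodes. The path from $Y$ to $q$ has at most $\sum_{i>j}N_i\le r$ of those. Hence
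$$|\log\tilde p-\log p_Y(c)|\le Br .$$

So (5) places $G$ within $O(r)$ of $L-g(J)+\log\tilde p$. This value is a function of $(X,\widetilde W)$ and is therefore independent of $G$. By Lemma 4.3, the probability is $O(\varepsilon_j)$. ∎

**Lemma 4.7.** *A $j$-scheme with $j<Q$ yields a $(j+1)$-scheme whose success probability is smaller by at most $O(\varepsilon_j+2^{-r})$.*

*Proof.* Add to the public randomness some fresh coins and an independent rate-one exponential variable $E_c$ for each address $c$. Consider the set
$$\mathcal C=\{c:E_c\le2^{L-4r}p(c)\}.$$
Its expected size is at most $2^{L-4r}$, so $|\mathcal C|\le2^{L-3r}$ except with probability $2^{-r}$. When this bound holds, append the addresses and contents of these cells to the note. The new note fits in its allowance because
$$2^{L-2r_j}+O(L)\,2^{L-3r}\le\lfloor2^{L-2r}\rfloor .$$

On a query $X'$, the new algorithm proceeds as follows.

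1. Use $\mathcal F_{j+1}$ to find the $(j+1)$-bottom $V$ above $X'$, and compute $p_V$.
2. Choose the address $c$ that minimizes $E_c/p_V(c)$.
3. Using the fresh coins, draw $X$ from $\nu(\cdot\mid V)$ conditioned on $\varphi(X)=c$.
4. Run the old algorithm on $X$, reading its first cell from the note. If that cell is absent, output anything.

Given the labels and $(R,M,P,X')$, the minimizer in step 2 has law $p_V$, and the minimum is exponential with rate one. Consequently $X$ has law $\nu$ given the labels and $(R,M,P)$, exactly as in the old scheme.

The address $c$ belongs to $\mathcal C$ whenever $E_c/p_V(c)\le2^r$ and $p_V(c)\le2^{L-5r}p(c)$. By Lemma 4.6, the cell is therefore absent with probability $O(\varepsilon_j+2^{-r})$.

Finally, suppose the old algorithm succeeds on $X$ with output $t$. By (4), $g(X_t)\le L+r_{Q+1}<g(V)$. So $X_t$ is an ancestor of $V$ and equals $X'_t$. The output is then also successful for $X'$. ∎

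#### 4.3.4 Complexity Analysis

**Lemma 4.8.** *An index of $S$ words yields a $0$-scheme with success probability at least $\mathbb P(T(X)\le Q-2)-O(1/a)$, where $X\sim\nu$.*

Apply Lemma 4.8, then Lemma 4.7 for $j=0,\dots,Q-1$, and then Lemma 4.5. The exponentially small terms sum to $O(1/a)$. We obtain
$$\mathbb P(T(X)\le Q-2)\le C\sum_{j=0}^Q\varepsilon_j+C/a. \tag{6}$$

It remains to choose the $r_j$. Let $x_j=r_j$ if $b=0$ and $x_j=r_j/a$ if $b=a$. The values $x_0$ and $x_{Q+1}$ are already fixed. For an integer $k\ge3$, set
$$x_j=(2^{k+Q-j}x_{j+1})^2\qquad(j=Q,\dots,1).$$
Under this recurrence, the quantity $\log x_j+2(k+Q-j)+4$ doubles whenever $j$ decreases by one. Hence $x_0\ge(2^{k+Q}x_1)^2$ provided that
$$2^{Q+1}(\log x_{Q+1}+2k+2)\le\log x_0. \tag{7}$$
In that case $r_{j+1}\le r_j/8$ for every $j$, and $\sum_jx_{j+1}/\sqrt{x_j}\le2^{1-k}$.

**Average query.** Take $b=0$, so that $\nu=\chi$. Let $T^*=\lfloor\log(\log L/\log a)\rfloor$. For a large integer constant $C_1$, the choice $Q=T^*-k-C_1$ satisfies (7) for every $k\ge3$. Whenever this $Q$ is at least 2, inequality (6) gives
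$$\mathbb P\big(T(X)\le T^*-k-C_1-2\big)=O(2^{-k}+1/a).$$
These bounds sum over $k$ to $O(1+T^*/a)=O(1)$. Therefore
$$T_{\rm avg}=\sum_{i\ge0}\mathbb P(T(X)>i)\ge T^*-O(1).$$

**Worst query.** Take $b=a$, let $k$ be a large constant, and let $Q=\lfloor\frac12\log\log(L/a)\rfloor$. We may assume that $L/a$ exceeds a large constant, since otherwise the trivial bound $T_{\max}\ge1$ suffices. Then (7) holds. Also $Q/\sqrt a=o(1)$, so the right side of (6) is at most $1/2$. Hence $\mathbb E\,T(X)\ge(Q-1)/2$.

Given $\chi$, the query $X$ is independent of the keys and of the coins of the index. Thus $T_{\max}\ge\mathbb E\,T(X)=\Omega(\log\log(L/a))$. ∎

## 5 Conclusion

Data that is clustered at every scale does not allow constant-time indexing in linear space, but it is exponentially easier than arbitrary data. On symmetric cascades, we determined the optimal query time up to a constant factor for the worst query and up to an additive constant for an average query.

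The results are asymptotic. We report no experiments and do not claim that any particular benchmark is a cascade. Supporting updates, and allowing the splits at different levels to be dependent, are natural next steps.

## A Proofs

*Proof of Lemma 4.1.* Let $\mathcal E$ be the event that every node with $\max(k(v),n\chi(v))\ge L^8$ satisfies $k(v)/2\le n\chi(v)\le2k(v)$.

Given $\chi$, each count is binomial. If $n\chi(v)\ge L^8/2$, Chernoff's bound puts $k(v)$ within a factor of two of its mean. If $n\chi(v)<L^8/2$, it gives $k(v)<L^8$. Each statement fails with probability $e^{-\Omega(L^8)}$, and there are $n^{O(1)}$ nodes. So $\mathbb P(\mathcal E)\ge1-1/n$.

The bounds on $y$ follow from the definition of $\mathcal E$. In particular, heavy nodes have $y\ge-1$. A heavy descendant of $v$ therefore lies at most $(r(v)+2)/\alpha\le3r(v)/\alpha$ levels below $v$. Applied to the root, this shows that no leaf is heavy. Since $\alpha<1$, every path through $v$ meets an exit within $4r(v)/\alpha$ levels. ∎

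*Proof of Lemma 4.2.* There are at most $(\ell+1)n/L^8$ heavy nodes. To count pad nodes, define
$$\Delta(q)=\max_{0\le t<t'\le\ell}\frac{\big(h(q_{t'})-h(q_t)-H(t'-t)\big)^2}{t'-t}.$$
Let $X\sim\chi$. By (1) and Azuma's inequality, each term in $\Delta(X)$ exceeds $x$ with probability at most $2e^{-x/(2B^2)}$. Since $m^{2\gamma x}=e^{x/(4B^2)}$, summing over pairs $(t,t')$ gives
$$\mathbb E\,m^{2\gamma\Delta(X)}=O(L^2).$$

On $\mathcal E$, every exit $e$ has $-1-B\le y(e)\le1$. Thus $\chi(e)\ge cL^8/n$, and every proper ancestor $v$ of $e$ has $r(v)=h(e)-h(v)+O(1)$. By (2), every $q$ below $e$ then satisfies
$$s(e)\le\gamma a+2\gamma\Delta(q)+O(1).$$
A pad has at most $2m^{s(e)}$ nodes, and the subtrees of different exits are disjoint. So on $\mathcal E$ the number of pad nodes is at most
$$\frac{Cn}{L^8}\sum_e\chi(e)m^{s(e)}\le\frac{C'n}{L^8}\,m^{\gamma a}\sum_q\chi(q)m^{2\gamma\Delta(q)}.$$
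As $m^{\gamma a}\le2^a=SL/n$, the right side has expectation $O(S/L^5)$. Markov's inequality completes the proof. ∎

*Proof of Lemma 4.3.* Write $N=N_j=\Theta(r_j)$ and $x=Cr_{j+1}$.

If $b=0$, then $G_j$ is a sum of $N$ bounded i.i.d. variables. They are not constant, because $W$ has positive entries and is not almost surely uniform. The Berry–Esseen theorem bounds the probability by $O((x+1)/\sqrt N)$.

If $b=a$, let $\eta(\theta)$ be the expected entropy of $W^\theta$. For fixed $W$, the entropy of $W^\theta$ in nats has derivative
$$-(1+\theta)\operatorname{Var}_{I\sim W^\theta}(\ln W(I))\le-\beta^2\min_\lambda\sum_i(\ln W(i)-\lambda)^2 .$$
The right side has negative expectation, so $\eta'\le-c$ on $[0,1]$. The conditional mean $N\eta(\theta)$ of $G_j$ therefore has density at most $1/(cN\theta_j)=1/(c\sqrt{aN})$.

Given $\theta$, the variance of $G_j$ is at most $NB^2$. Chebyshev's inequality gives
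$$\mathbb P(|G_j-z|\le x)\le\frac1{c\sqrt{aN}}\int_{\mathbb R}\min\Big\{1,\frac{NB^2}{(|u-z|-x)_+^2}\Big\}\,du=\frac{2x+4B\sqrt N}{c\sqrt{aN}}.$$
This is $O(\varepsilon_j)$. ∎

*Proof of Lemma 4.4.* Condition on $(R,\mathcal F_j)$. The label collections $\Lambda^u$ of the different $j$-blocks are independent. Their mutual informations with the note therefore satisfy $\sum_uI(\Lambda^u;P)\le2^{L-2r_j}$.

The root $J$ equals $u$ with probability $\nu(u)\le2^{-L+r_j}$, independently of these labels and of $P$. Hence
$$I(\Lambda;P\mid J)=\sum_u\nu(u)\,I(\Lambda^u;P)\le2^{-r_j}.$$
Pinsker's inequality bounds the distance between the two laws of $(Z,\Lambda)$ by $2^{-r_j/2}$. Under both laws, $X$ is then drawn from $\nu(\cdot\mid J)$. This proves the first claim.

Now work under the ideal law. Condition on $Z$ and on the variables $U_v$ in the block of $J$. Let $V$ be the $j$-bottom above $X$. For a block node $v$ on the path to $V$, let $i_v$ be the next digit and let $\theta(v)$ be the tilt at $v$, taken to be zero if $v$ is untilted. This tilt is determined by the splits above $v$.

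Relative to a uniform choice of $V$ and independent splits, the joint law of $V$ and the splits in the block has density
$$\prod_v m\,W_v^{\theta(v)}(i_v),$$
where the product runs along the path. By exchangeability, $\mathbb E[mW^\theta(i)]=1$ for all $\theta$ and $i$. Let $\mu_{\theta,i}$ be the law of $W$ reweighted by $mW^\theta(i)$. The experiment can thus be generated in four steps.

1. Choose $V$ uniformly among the $j$-bottoms below $J$.
2. Extend $V$ to $X$ using $\nu(\cdot\mid V)$, which is fixed by $\mathcal F_j$.
3. Draw the block's splits off the path independently from their original law.
4. Draw its splits on the path from the top down, using $\mu_{\theta(v),i_v}$ at $v$.

At each tilted node on the path at or below $Y$, let $\widetilde W_v$ be a fresh sample from $\mu_{0,i_v}$. Elsewhere in the subtree of $Y$, let $\widetilde W_v=W_v$. Whatever was generated earlier, each $\widetilde W_v$ on the path within the block has law $\mu_{0,i_v}$. So, given $X$, the collection $\widetilde W$ is independent of the splits above $Y$, and its law does not depend on the variables $U_v$.

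Remove the conditioning on the $U_v$. By steps 1 and 2, they are independent of $X$. Given $X$, the variable $G$ depends only on $U_J$ and on the path splits above $Y$. By exchangeability, its conditional law is that of $G_j$, whatever $X$ is. Hence $G$ is independent of $(X,\widetilde W)$. ∎

*Proof of Lemma 4.8.* Sample $A$ from $\chi$, and let $M$ consist of $A$ and its index. This takes $n+S\le2^{L+a}$ words. Let $R$ be the coins of the query algorithm, and leave the note empty.

Run the query algorithm for at most $Q-2$ probes. If it returns a rank, read the keys adjacent to that position. Output the length $t$ of the longest prefix that $X$ shares with one of them. Then $X_t$ is the deepest prefix of $X$ that contains a key. Dummy probes bring the total to $Q$.

Given the labels and $X$, the keys are independent samples from $\chi$. The last prefix of $X$ with $h\le L-a$ is empty with probability at most $e^{-2^a}$. The first prefix with $h\ge L+a$ is nonempty with probability at most $2^{-a}$. So, except with probability $O(1/a)$,
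$$|h(X_t)-L|\le a+B .$$
If $b=0$, then $g=h$ and the proof is complete.

If $b=a$, condition on the labels and reveal $X$ digit by digit. At a node with tilt $\theta$, the difference $h-g$ changes by $\log(W_v^\theta(i)/W_v(i))$, where $i$ is the next digit. This has absolute value $O(\theta)$. Its conditional mean is the relative entropy of $W_v^\theta$ from $W_v$, which is $O(\theta^2)$.

Along every path, the squared tilts sum to at most $\sum_jN_j\theta_j^2=(Q+1)a$. Thus $h-g$ is the sum of a drift of size $O((Q+1)a)$ and a martingale of variance $O((Q+1)a)$. By Kolmogorov's maximal inequality, except with probability $O(1/a)$,
$$\max_{t'}|h(X_{t'})-g(X_{t'})|=O((Q+1)a).$$
For large enough $C_0$, the two estimates give $|g(X_t)-L|\le r_{Q+1}$. ∎
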